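# How Few Adversarial Value Functions Can an MDP Have?

Claude

*Autonomous unpublished manuscript*

## Abstract

Bellemare et al. (2019) reduce the search for an optimal state representation to a finite set of *adversarial value functions* (AVFs), and show that an MDP with $n$ states has at most $2^n$ of them. We prove that this set is exponentially large in almost every MDP. With discount factor $\gamma$ and two or more actions, there are at least $(2/(1+\gamma))^n$ AVFs unless all actions tie exactly at some state. When action gaps are bounded below, essentially the same number of value functions is needed even to approximate their convex hull. The dependence on $\gamma$ is necessary. We construct open sets of four-action MDPs showing that the exponent is optimal up to a factor $O(\log\frac1{1-\gamma})$ as $\gamma\to1$. These MDPs have only $O(n)$ AVFs once the horizon exceeds a constant multiple of $n$. Finally, we determine the exact exponential rate of the largest probability that a uniformly random interest function can give to one AVF.

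## 1 Introduction

Predicting many value functions is a common way to shape an agent's representation. Bellemare et al. (2019) give this practice a geometric basis. They score a representation by its worst approximation error over all stationary policies, and show that the worst case occurs at a vertex of the convex hull of the value functions. These vertices are the AVFs. Each is determined by labelling every state as maximizing or minimizing, so there are at most $2^n$, however many actions are available.

It is easy to build an MDP with exactly $2^n$ AVFs. Such an example says little about other environments, where most labellings might give points inside the hull. A full-dimensional polytope can have as few as $n+1$ vertices. If a substantial class of MDPs behaved in this way, the reduction to AVFs would be far stronger than the bound $2^n$ suggests.

We show that the horizon $H=1/(1-\gamma)$ governs how much can be gained. Outside a closed set of measure zero, the number $N$ of AVFs satisfies
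$$\Big(\frac{2}{1+\gamma}\Big)^n\le N\le 2^n .$$
At a fixed discount factor, therefore, no class of MDPs of positive measure admits a subexponential bound. In the other direction, for large $H$ and $n\ge H$ we give open sets of MDPs with $N\le H^{O(n/H)}$.

The lower bound comes from a single measure on interest functions. It has total mass $(2/(1+\gamma))^n$, and in every MDP without ties it gives each AVF mass at most one. The same method gives a sharp analysis of the sampling step in the algorithm of Bellemare et al. Proofs are in the appendix.

## 2 Setting

We consider a finite MDP $\langle\mathcal X,\mathcal A,r,P,\gamma\rangle$ with $n\ge2$ states, at least two actions, rewards $r:\mathcal X\to\mathbb R$, and $\gamma\in(0,1)$. Write $\theta=1-\gamma=1/H$. Inequalities, absolute values and products of vectors are coordinatewise.

A stationary policy $\pi$ has value function $V^\pi=(I-\gamma P^\pi)^{-1}r$. Let $\mathcal V$ be the set of these vectors. Its convex hull is generated by the value functions of deterministic policies (Dadashi et al., 2019, Corollary 1). The AVFs are the vertices of this hull, and $N$ is their number.

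An *interest function* is a vector $\delta\in\mathbb R^n$. We say that $\pi$ *maximizes* $\delta$ if it maximizes $\delta^\top V^\pi$. The associated *flow* and the *advantage* are
$$d_\pi=\delta+\gamma (P^\pi)^\top d_\pi,\qquad \alpha^\pi(x,a)=r(x)+\gamma\sum_{x'}P(x'\mid x,a)V^\pi(x')-V^\pi(x).$$
Subtracting two Bellman equations gives the performance difference identity (Kakade and Langford, 2002):
$$\delta^\top(V^{\pi'}-V^\pi)=\sum_x d_{\pi'}(x)\sum_a\pi'(a\mid x)\,\alpha^\pi(x,a).\tag{1}$$
Suppose $\pi$ maximizes $\delta$. Mix action $a$ into $\pi$ at $x$ with weight $\tau$, divide (1) by $\tau$, and let $\tau\to0$. This gives
$$d_\pi(x)\,\alpha^\pi(x,a)\le0\qquad\text{for all }x,a,\tag{2}$$
which is the optimality condition in Theorem 2 of Bellemare et al.

### 2.1 Ties

Call a state $x$ *untied* if, for every deterministic $\pi$, some action has $\alpha^\pi(x,a)\ne0$. Call the MDP *tie-free* if every state is untied.

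A condition of this kind is needed for an exponential lower bound. Consider a chain of $m$ states, each of which can advance towards a goal or quit with value zero. The value function of a deterministic policy depends only on the last state that quits, so $N\le m+1$. Such ties disappear under almost every perturbation.

**Proposition 1.** *For fixed $\mathcal X$, $\mathcal A$ and $\gamma$, the tie-free pairs $(P,r)$ form an open set of full Lebesgue measure.*

## 3 Counting Adversarial Value Functions

Our main result places no condition on the size of the advantages, the number of actions, or the transition graph.

**Theorem 1.** *An MDP with $m$ untied states has at least $(2/(1+\gamma))^m$ AVFs. In particular, almost every MDP has at least $(2/(1+\gamma))^n$.*

Let $L(\phi;\pi)$ be the squared Euclidean distance from $V^\pi$ to the span of the features $\phi$. Theorem 1 of Bellemare et al. states that $\max_\pi L(\phi;\pi)$ can be computed over the AVFs alone, for every $\phi$. No subexponential set of policies can replace the AVFs in that statement.

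**Corollary 1.** *In a tie-free MDP, let $\Pi$ be a set of deterministic policies such that $\max_\pi L(\phi;\pi)=\max_{\pi\in\Pi}L(\phi;\pi)$ for every $\phi$ with $n-1$ features. Then $|\Pi|\ge\frac12(2/(1+\gamma))^n$.*

One may worry that Theorem 1 counts vertices that nearly coincide. When advantages are bounded away from zero, the bound survives an approximation error that does not shrink with $n$.

**Theorem 2.** *For every $\gamma$ and $1<\beta<2/(1+\gamma)$ there is $c=c(\beta,\gamma)>0$ with the following property. Let $\Pi$ be a finite set of policies with $\max_a|\alpha^\pi(x,a)|\ge\Delta>0$ for all $\pi\in\Pi$ and all $x$. Suppose every $V\in\mathcal V$ has an approximation $W\in\operatorname{conv}\{V^\pi:\pi\in\Pi\}$ with $\frac1n\|V-W\|_1\le c\Delta$. Then $|\Pi|\ge\beta^n$.*

The conclusion also holds for root-mean-square or maximum error, since both dominate the mean absolute error.

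### 3.1 The Measure of a Flow Cone

By (2), an AVF can be selected only by interest functions whose flow has prescribed signs. We need to show that this is rare. The difficulty is that the coordinates of the flow are dependent, and a few large interests can determine the sign at many states.

Call a square matrix $B$ *admissible* if it is nonnegative with column sums at most $\gamma$. The matrix $\gamma(P^\pi)^\top$ is an example. Its *flow cone* is
$$K_B=\{\delta:(I-B)^{-1}\delta\ge0\}.$$
The next lemma gives a family of product measures under which every flow cone has mass at most one.

**Lemma 1.** *Let $\lambda>0$, let $Y$ be a real random variable, and define a measure on $\mathbb R$ by*
$$\nu(dt)=e^{-\lambda t}\big(\theta\lambda\Pr[Y>t]\,dt+\Pr[Y\in dt]\big).$$
*For every admissible $B\in\mathbb R^{m\times m}$ and every $b\in\mathbb R^m$,*
$$\nu^{\otimes m}(K_B-b)\le \exp\Big(\lambda\sum_x b_x\Big).$$

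The proof splits the mass into $2^m$ terms. Each term is bounded by the probability that a random optimal stopping problem has a particular stopping set. These probabilities sum to one.

To handle all sign patterns at once, we fit a symmetric measure beneath $\nu$.

**Lemma 2.** *Let $\mu$ have density $\theta e^{|t|}$ on $[-\ln2,\ln2]$, together with an atom of mass $2\gamma^2/(1+\gamma)$ at zero. Then $\mu$ has total mass $2/(1+\gamma)$, and $\mu\le\nu$ for $\lambda=1$ and a suitable $Y$.*

Every interest function is maximized by some AVF, and each AVF accounts for $\mu^{\otimes m}$-mass at most one. This gives Theorem 1.

### 3.2 Long Horizons

The base $2/(1+\gamma)$ tends to $2$ as $\gamma\to0$, matching the upper bound. It tends to $1$ as $\gamma\to1$, and the next result shows that every valid base must do so.

**Theorem 3.** *Let $\ell=\lceil300n/H\rceil$ and suppose $n\ge402\ell$. Among MDPs with $n$ states, four actions and discount factor $\gamma$, there is a nonempty open set of tie-free MDPs with*
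$$N\le(64n/\ell)^\ell.$$
*In particular, if $n\ge402$ and $H\ge300n$, these MDPs have at most $64n$ AVFs.*

Let $N_{\min}(n,\gamma)$ be the smallest number of AVFs in a tie-free MDP with four actions. For all sufficiently large $H$, Theorems 1 and 3 give
$$\frac1{2H}\le\liminf_{n\to\infty}\frac{\ln N_{\min}(n,\gamma)}n\le\limsup_{n\to\infty}\frac{\ln N_{\min}(n,\gamma)}n\le\frac{300\ln H}{H}.$$

The construction uses blocks of $O(H)$ states whose transitions come from an error-correcting code. A policy that keeps circulating in a block can avoid any one non-root state, but cannot avoid two. Avoiding one state suffices to produce a large circulating flow, whatever the interest function. Because two cannot be avoided, this flow fixes the sign at all states of the block but one.

### 3.3 Relationship to Sampled Auxiliary Tasks

Algorithm 1 of Bellemare et al. generates auxiliary tasks by sampling $\delta$ from $[-1,1]^n$ and maximizing $\delta^\top V^\pi$. We take the sampling to be uniform and the maximization to be exact. Let $p_n(\gamma)$ be the supremum, over tie-free MDPs with $n$ states, of the probability of the most likely AVF. Define
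$$F(\lambda,t)=\tfrac12e^{\theta\lambda t}\int_t^1e^{\gamma\lambda s}\,ds,\qquad \rho(\gamma)=\inf_{\lambda>0}\ \max_{-1\le t\le1}F(\lambda,t).$$

**Theorem 4.** *For every $n$, $p_n(\gamma)\le\rho(\gamma)^n$, and $\lim_{n\to\infty}p_n(\gamma)^{1/n}=\rho(\gamma)$. Moreover $\rho(\gamma)<1$, and $-\ln\rho(\gamma)\sim\frac32(1-\gamma)^2$ as $\gamma\to1$.*

Thus, in any tie-free MDP, a collection of $k$ AVFs contains the next sampled AVF with probability at most $k\rho(\gamma)^n$. The theorem also explains the choice of $\mu$. Bounding the mass of each AVF under the uniform distribution can give only an exponent of order $n/H^2$, whereas $\mu$ gives one of order $n/H$.

## 4 Related Work

The closest work is Bellemare et al. (2019), from which we take AVFs, flows, condition (2), and the bound $2^n$. An analogous upper bound appears earlier in interval analysis: Rohn (1989) generates the convex hull of the solution set of a regular interval linear system from $2^n$ sign-indexed solutions. Dadashi et al. (2019) introduced the value polytope, and Wu and De Loera (2022) and Wang et al. (2022) describe it through Bellman hyperplanes. We know of no earlier exponential lower bound on the number of AVFs that holds for almost every MDP.

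Bounding a vertex count by the measure of the directions that each vertex serves is classical (Figiel et al., 1977). The new ingredient here is Lemma 1. Its last step uses the uniqueness of the solution to a linear complementarity problem, in the spirit of the partition theorem of Samelson et al. (1958).

When the transition graph is a path, the measure of $K_B$ is the persistence probability of an autoregressive sequence. Aurzada et al. (2017) study the exponents of such probabilities, and Alsmeyer et al. (2021) obtain exact formulas for uniform innovations. Our bounds hold uniformly over all transition matrices, including those with cycles.

Other work chooses different auxiliary tasks, for example the value functions met during policy improvement (Dabney et al., 2021). Our results concern the reduction to AVFs and the approximation of their hull. They do not imply that learning one good low-dimensional representation requires exponentially many tasks.

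## 5 Conclusion

The bound of $2^n$ on the number of AVFs cannot be lowered below $(2/(1+\gamma))^n$ for any tie-free MDP. At long horizons, the least possible count has exponent $n/H$ up to a factor $O(\log H)$. We have not determined whether this logarithm is necessary, nor whether Theorem 3 holds with fewer than four actions.

## A Proof of Proposition 1

There are finitely many deterministic policies, and their advantages are continuous in $(P,r)$. This gives openness.

Fix a deterministic $\pi$, a state $x$ and an action $a\ne\pi(x)$. For almost every $r$, the reward is nonconstant, and hence so is $V^\pi$. The vector $V^\pi$ does not depend on $P(\cdot\mid x,a)$. Therefore $\alpha^\pi(x,a)$ is a nonconstant affine function of $P(\cdot\mid x,a)$, and vanishes on a null subset of the simplex. Fubini's theorem and a finite union complete the proof. ∎

## B Proof of Lemma 1

**Eliminating coordinates.** For a set $T$ of coordinates with complement $U$, let
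$$B[T]=B_{TT}+B_{TU}(I-B_{UU})^{-1}B_{UT}.$$
This matrix is nonnegative. The inequality $\mathbf 1^\top B_{TU}+\mathbf 1^\top B_{UU}\le\mathbf 1^\top$ gives $\mathbf 1^\top B_{TU}(I-B_{UU})^{-1}\le\mathbf 1^\top$. Hence
$$\mathbf 1^\top B[T]\le\mathbf 1^\top B_{TT}+\mathbf 1^\top B_{UT}\le\gamma\mathbf 1^\top,$$
so $B[T]$ is admissible. In particular,
$$\det(I-B[T])=\exp\Big(-\sum_{k\ge1}\tfrac1k\operatorname{tr}B[T]^k\Big)\in(0,1].\tag{3}$$

**Reduction to constant $Y$.** For $y\in\mathbb R$, let $\nu_y$ have density $\theta\lambda e^{-\lambda t}$ on $t<y$ and an atom of mass $e^{-\lambda y}$ at $y$. Then $\nu=\mathbb E\,\nu_Y$. Also $\nu_y(S-b)=e^{\lambda b}\nu_{y+b}(S)$ for every Borel set $S$ and real $b$. By Tonelli's theorem it suffices to prove
$$\Big(\bigotimes_x\nu_{y_x}\Big)(K_B)\le1\qquad\text{for every }y\in\mathbb R^m.$$

**Splitting the mass.** Expand the product according to the set $T$ of coordinates drawn from the continuous part. The term for $T$ is
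$$J_T=\int(\theta\lambda)^{|T|}\exp\Big(-\lambda\sum_x\delta_x\Big)\,d\delta_T,$$
taken over $\delta\in K_B$ with $\delta_T<y_T$ and $\delta_U=y_U$. For $T=\emptyset$ this is a point evaluation.

Put $z=(I-B)^{-1}\delta$. On the domain of integration $z\ge0$, so
$$\sum_x\delta_x=\mathbf 1^\top(I-B)z\ge\theta\sum_x z_x.$$
The constraint $\delta_U=y_U$ gives $z_U=(I-B_{UU})^{-1}(y_U+B_{UT}z_T)$. Consequently $\delta_T$ equals $(I-B[T])z_T$ plus a constant. Change variables to $z_T$, and let $Z_T$ be the new domain. By (3),
$$J_T\le\int_{Z_T}\prod_{x\in T}\theta\lambda e^{-\theta\lambda z_x}\prod_{x\in U}e^{-\theta\lambda z_x}\,dz_T.\tag{4}$$

**Disjoint events.** Let $E_1,\dots,E_m$ be independent exponential variables of rate $\theta\lambda$. Since $z\ge0$ on $Z_T$, the right side of (4) is the probability of
$$\Omega_T=\{E_T\in Z_T,\ E_U\ge z_U(E_T)\}.$$
On $\Omega_T$, consider the vector $z=(E_T,z_U(E_T))$. It satisfies
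$$z_x=E_x<y_x+(Bz)_x\quad(x\in T),\qquad z_x=y_x+(Bz)_x\le E_x\quad(x\in U).$$
Thus $z=\min(E,y+Bz)$ and $T=\{x:z_x<y_x+(Bz)_x\}$.

The map $z\mapsto\min(E,y+Bz)$ is a $\gamma$-contraction in $\ell_1$. So $E$ determines $z$, and hence determines $T$. The events $\Omega_T$ are therefore disjoint, and $\sum_TJ_T\le1$. ∎

## C Proof of Lemma 2

The total mass of $\mu$ is $2(1-\gamma)+2\gamma^2/(1+\gamma)=2/(1+\gamma)$. For $0\le t\le\ln2$ put
$$S(t)=\theta e^{\theta t}\int_t^{\ln2}e^{(1+\gamma)s}\,ds,\qquad\text{so that}\quad S'(t)=\theta S(t)-\theta e^{2t}.$$
Using $2^\gamma\le1+\gamma$,
$$S(0)=\frac{1-\gamma}{1+\gamma}(2^{1+\gamma}-1)\le\frac{(1-\gamma)(1+2\gamma)}{1+\gamma}=1-\frac{2\gamma^2}{1+\gamma}.$$
Moreover $e^{-2t}S(t)=\theta\int_0^{\ln2-t}e^{(1+\gamma)s}ds\le S(0)\le1$. Hence $S$ is nonincreasing, and $S(\ln2)=0$.

There is therefore a random variable $Y\in[0,\ln2]$ with $\Pr[Y>t]=S(t)$ on that interval. For this $Y$ and $\lambda=1$, the measure $\nu$ has:

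- density $\theta e^{-t}$ on $t<0$;
- an atom of mass $1-S(0)\ge2\gamma^2/(1+\gamma)$ at zero;
- density $e^{-t}(\theta S-S')=\theta e^t$ on $(0,\ln2)$.

Thus $\mu\le\nu$. ∎

## D Proofs of Theorem 1 and Corollary 1

Let $D$ be the set of untied states. For a deterministic $\pi$, let $C_\pi\subseteq\mathbb R^D$ be the set of interest functions supported on $D$ that $\pi$ maximizes. For each $x\in D$ choose $a_x$ with $\alpha^\pi(x,a_x)\ne0$, and set $\sigma_x=-\operatorname{sign}\alpha^\pi(x,a_x)$.

Take $\delta\in C_\pi$, and let $z$ be the restriction of $d_\pi$ to $D$. Eliminating the other states gives $z=\delta+Bz$, where $B=(\gamma(P^\pi)^\top)[D]$ is admissible. By (2), $\sigma z\ge0$, so
$$|z|=\sigma z\le\sigma\delta+B|z|.$$
Since $(I-B)^{-1}$ is nonnegative, $(I-B)^{-1}(\sigma\delta)\ge|z|\ge0$. We conclude that
$$C_\pi\subseteq\{\delta:\sigma\delta\in K_B\},\tag{5}$$
where $\sigma$ and $B$ do not depend on $\delta$.

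The measure $\mu$ is symmetric, so Lemmas 1 and 2 give $\mu^{\otimes m}(C_\pi)\le1$. Choose one deterministic policy for each AVF. The corresponding sets $C_\pi$ cover $\mathbb R^D$, which has mass $(2/(1+\gamma))^m$. This proves Theorem 1.

For the corollary, take $\delta\ne0$ and let $\phi$ span $\delta^\perp$. Then $L(\phi;\pi)=(\delta^\top V^\pi)^2/\|\delta\|_2^2$. A policy attaining the largest error maximizes either $\delta$ or $-\delta$. So the $2|\Pi|$ sets $\pm C_\pi$, $\pi\in\Pi$, cover $\mathbb R^n$, and each has mass at most one. ∎

## E Proof of Theorem 2

Put $\tau=\sqrt c$ and $\eta=\sqrt{6H^2\tau}$, with $c$ small enough that $\eta\le1$. For each $\pi\in\Pi$, choose actions $a_x$ with $|\alpha^\pi(x,a_x)|\ge\Delta$. Set $\sigma_x=-\operatorname{sign}\alpha^\pi(x,a_x)$ and $B=\gamma(P^\pi)^\top$.

Let $\delta\in[-1,1]^n$. By hypothesis, some $\pi\in\Pi$ satisfies
$$\delta^\top V^\pi\ge\max_{\pi'}\delta^\top V^{\pi'}-c\Delta n.$$
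Let $S=\{x:\sigma_xd_\pi(x)<0\}$. Form $\pi'$ by mixing $a_x$ into $\pi$ at each $x\in S$, with weight $\tau\Delta/|\alpha^\pi(x,a_x)|\le\tau$. We have $\|d_\pi\|_1\le Hn$ and
$$d_{\pi'}-d_\pi=\gamma\big(I-\gamma(P^{\pi'})^\top\big)^{-1}(P^{\pi'}-P^\pi)^\top d_\pi,$$
so $\|d_{\pi'}-d_\pi\|_1\le2\tau H^2n$. Identity (1) now gives
$$c\Delta n\ge-\tau\Delta\sum_{x\in S}\sigma_xd_{\pi'}(x)\ge\tau\Delta\Big(\sum_{x\in S}|d_\pi(x)|-2\tau H^2n\Big).$$
Hence the nonnegative vector $b=|d_\pi|-\sigma d_\pi$ satisfies $\|b\|_1\le6H^2\tau n=\eta^2n$. As in Appendix D, the inequality $|d_\pi|\le\sigma\delta+b+B|d_\pi|$ implies $\sigma\delta+b\in K_B$.

Let $j=\lfloor b/\eta\rfloor$ and $b'=\eta(\mathbf 1+j)\ge b$. Adding a nonnegative vector preserves membership in $K_B$, so $\sigma\delta\in K_B-b'$. Here $\sum_xj_x\le\eta n$ and $\sum_xb'_x\le2\eta n$.

For any $s\in(0,1)$, the number of nonnegative integer vectors $j$ with sum at most $\eta n$ is at most $s^{-\eta n}(1-s)^{-n}$. Taking $s=\eta/(1+\eta)$ bounds this by $(e(1+1/\eta))^{\eta n}$.

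By Lemmas 1 and 2, each pair $(\pi,j)$ covers $\mu^{\otimes n}$-mass at most $e^{2\eta n}$. Since $\mu$ is supported in $[-1,1]$,
$$\Big(\frac2{1+\gamma}\Big)^n\le|\Pi|\,\big(e^3(1+1/\eta)\big)^{\eta n}.$$
As $c\to0$, the factor $(e^3(1+1/\eta))^\eta$ tends to one. A sufficiently small $c=c(\beta,\gamma)$ gives $|\Pi|\ge\beta^n$. ∎

## F Proof of Theorem 3

Let $q=\lfloor(n/\ell-2)/4\rfloor$. The hypotheses give
$$q\ge100,\qquad H\ge1200q,\qquad \ell\le n-\ell(4q+1)<5\ell.$$

### F.1 One Block

Choose words $g_{s,v}\in\{0,1\}^q$, indexed by $s\in\{\pm1\}$ and $v\in\{1,\dots,q\}$, with all pairwise Hamming distances in $[q/4,3q/4]$. They exist because, by Hoeffding's inequality, random words fail with probability at most $4q^2e^{-q/8}<1$.

A block consists of a *root* $o$ with reward zero and a set $G$ of $4q$ *hubs*. A hub is a triple $y=(s,i,v)$ with $i\in\{0,1\}$, and has reward $s$. Its codeword $f_y$ is $g_{s,v}$ if $i=0$, and the complement of $g_{s,v}$ if $i=1$. Two properties follow:

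- Distinct hubs have codewords differing in at least $q/4$ positions.
- For each position $u$ and bit $j$, the set $G_{u,j}=\{y:f_y(u)=j\}$ contains exactly $q$ hubs of each reward.

The root has four actions $(s,i)$. Action $(s,i)$ moves uniformly to the *group* of $q$ hubs $(s,i,\cdot)$.

At a hub $(s,i,u)$, action $j\in\{0,1\}$ moves to the root with probability $1/2$, and otherwise moves uniformly to $G_{u,j}$. The other two actions *exit* the block to an absorbing state with reward zero.

**Lemma 3.** *Let $\delta\ne0$ be an interest function on the block, and let $\pi$ maximize it among deterministic policies. Then $d_\pi(o)\,d_\pi(y)>0$ for all hubs $y$ but at most one.*

*Proof.* Write $d=d_\pi$ and $M=\max_{y\in G}|\delta(y)|$. Let $R$ be the hub-to-hub transition matrix of $\pi$. Let $(s,i)$ be its action at the root, with next-state distribution $p$.

*Step 1: the objective depends only on the root.* The flow equation gives
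$$d_G=\xi+d(o)\,w,\qquad \xi=\sum_{t\ge0}(\gamma R^\top)^t\delta_G,\qquad w=\gamma\sum_{t\ge0}(\gamma R^\top)^tp.$$
The entries of $R$ are at most $1/(4q)$, and its row sums are at most $1/2$. Thus $\|(R^\top)^t\delta_G\|_\infty\le2^{1-t}M$ for $t\ge1$, and $\|\xi\|_\infty\le3M$.

The sets $G_{u,j}$ have mean reward zero, so $Rr_G=0$. Therefore, for this and every other deterministic policy,
$$\delta^\top V^\pi=d^\top r=\delta_G^\top r_G+\gamma s\,d(o).\tag{6}$$

*Step 2: the flow at the root is large.* Let $h(x)=\mathbb E_x\gamma^{\tau_o}$, where $\tau_o\ge1$ is the time of the next visit to the root and $\gamma^\infty=0$. Decomposing trajectories at their visits to the root gives
$$d(o)=\frac{\delta(o)+\sum_{x\in G}\delta(x)h(x)}{1-h(o)}.\tag{7}$$
At a hub, $0\le h(x)\le h_0:=\gamma/(2-\gamma)$, with equality on the right if no exiting hub is reachable. Put
$$\kappa=1-\gamma h_0=\frac{\theta(2+\gamma)}{2-\gamma}\le3\theta,\qquad Z_0=\delta(o)+h_0\sum_{x\in G}\delta(x).$$

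Choose a hub $y^*$ with $|\delta(y^*)|=M$, and consider two kinds of policy. In the first, no hub exits. In the second, only $y^*$ exits, and every other hub $(\cdot,\cdot,u)$ avoids it by playing $j=1-f_{y^*}(u)$. In both, the root can choose a group of either reward that does not contain $y^*$.

By (7), the flows at the root under these policies are $Z_0/\kappa$ and $(Z_0-h_0\delta(y^*))/\kappa$. Let
$$Z=\max\{|Z_0|,\ |Z_0-h_0\delta(y^*)|\}.$$
Then $Z\ge h_0M/2$, and $Z>0$ because $\delta\ne0$. Optimality of $\pi$ and (6) give
$$|d(o)|\ge Z/\kappa\ge\gamma HM/6,\qquad d(o)\neq0.\tag{8}$$

*Step 3: this flow reaches all hubs but one.* For $\pi$, the numerator of (7) has absolute value at most $|Z_0|+4qh_0M\le9qZ$. Comparing with (8),
$$1-h(o)\le9q\kappa\le27q\theta\le1/8.$$
An exiting hub has $h=0$, so at most $q/8$ hubs in the root's chosen group exit.

Fix distinct hubs $y,y'$. At least $q/4-q/8$ non-exiting hubs $(s,i,u)$ in that group have $f_y(u)\ne f_{y'}(u)$. Whichever bit it plays, each of them moves to one of $y,y'$ with probability $1/(4q)$. The term $t=1$ in $w$ therefore gives
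$$w(y)+w(y')\ge\gamma^2/(32q).$$
So all hubs but at most one have $w(y)\ge\gamma^2/(64q)$.

If $M>0$, then at each such hub
$$|d(o)|\,w(y)\ge\frac{\gamma^3HM}{384q}>3M\ge|\xi(y)|,$$
using $H\ge1200q$ and $\gamma^3>0.96$. If $M=0$, then $\xi=0$. In both cases $d(y)$ has the strict sign of $d(o)$. ∎

### F.2 Stability

Write the Bellman equation of the block as $V=r^\pi+Q^\pi V$, where $r^\pi(x)$ and row $x$ of $Q^\pi$ depend only on $(x,\pi(x))$. Its flow solves $d=\delta+(Q^\pi)^\top d$. We claim that Lemma 3 remains true under all sufficiently small perturbations of these rewards and rows.

Otherwise, take counterexamples with perturbations tending to zero and $\|\delta\|_2=1$. Along a subsequence, the deterministic maximizer $\pi$ is constant and $\delta$ converges. By continuity, $\pi$ maximizes the limit in the unperturbed block. The strict inequalities of Lemma 3 then hold far along the subsequence, a contradiction.

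### F.3 Counting

Take $\ell$ disjoint blocks. Make the remaining states absorbing with reward zero, and send all exits to one of them. Now perturb $(P,r)$ arbitrarily by a sufficiently small amount.

Let $V^\pi$ be an AVF, with $\pi$ deterministic. The interest functions maximized at a vertex form a set with nonempty interior, and the map $\delta\mapsto d_\pi$ is invertible. So we may choose such a $\delta$ with $d_\pi$ nowhere zero. Put $\sigma=\operatorname{sign}d_\pi$.

By (2), $V^\pi$ is a fixed point of the Bellman operator that maximizes where $\sigma=1$ and minimizes where $\sigma=-1$. This operator is a contraction, so $\sigma$ determines $V^\pi$. This step is the argument of Corollary 2 of Bellemare et al. It remains to count the possible $\sigma$.

Fix a block $C$, let $O$ be its complement, and freeze $\pi$ on $O$. Put $\Gamma=(I-\gamma P^\pi_{OO})^{-1}$. Every policy $\pi'$ agreeing with $\pi$ on $O$ has
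$$V_O=\Gamma(r_O+\gamma P^\pi_{OC}V_C).$$
Substitution gives a system on $C$ with
$$Q^{\pi'}=\gamma P^{\pi'}_{CC}+\gamma^2P^{\pi'}_{CO}\Gamma P^\pi_{OC},\qquad r^{\pi'}=r_C+\gamma P^{\pi'}_{CO}\Gamma r_O.$$
Both second terms vanish in the unperturbed MDP. This system is therefore a small perturbation of one block, uniformly over the finitely many choices of $C$ and $\pi$.

Up to an additive constant, the objective becomes $\tilde\delta^\top V_C$, where $\tilde\delta=\delta_C+\gamma(\Gamma P^\pi_{OC})^\top\delta_O$. The restriction of $\pi$ to $C$ maximizes it. Eliminating $O$ from the flow equation gives
$$(d_\pi)_C=\tilde\delta+(Q^\pi)^\top(d_\pi)_C.$$
So $(d_\pi)_C$ is the flow of the reduced system. It is nonzero, and hence $\tilde\delta\ne0$.

By Section F.2, $\sigma$ is constant on $C$ except possibly at one hub. This leaves at most $2(4q+1)\le2n/\ell$ patterns per block. Fewer than $5\ell$ states lie outside the blocks, so
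$$N\le(2n/\ell)^\ell\,2^{5\ell}=(64n/\ell)^\ell.$$
By Proposition 1, this neighbourhood contains a nonempty open set of tie-free MDPs. ∎

## G Proof of Theorem 4

The function $F$ is continuous and convex in $\lambda$. The formula
$$F(\lambda,t)=\frac{e^{\theta\lambda t}(e^{\gamma\lambda}-e^{\gamma\lambda t})}{2\gamma\lambda}$$
shows that it is log-concave in $t$. It also satisfies
$$\partial_tF=\theta\lambda F-\tfrac12e^{\lambda t}.\tag{9}$$

**Upper bound.** Fix $\lambda>0$. Let $t_0\in[-1,1)$ maximize $F(\lambda,\cdot)$, with maximum $\rho_\lambda$. By log-concavity, $F(\lambda,\cdot)$ decreases from $\rho_\lambda$ to $0$ on $[t_0,1]$. Choose $Y\in[t_0,1]$ with $\Pr[Y>t]=F(\lambda,t)/\rho_\lambda$.

By (9), the measure $\nu$ of Lemma 1 has density $1/(2\rho_\lambda)$ on $(t_0,1)$. If $t_0>-1$, then $\partial_tF(\lambda,t_0)=0$. In that case, for $t<t_0$ the density is
$$\theta\lambda e^{-\lambda t}\ge\theta\lambda e^{-\lambda t_0}=1/(2\rho_\lambda).$$
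Thus the uniform distribution on $[-1,1]$ is at most $\rho_\lambda\nu$. By its symmetry, (5) and Lemma 1, every AVF has probability at most $\rho_\lambda^n$. Taking the infimum over $\lambda$ gives $p_n\le\rho^n$.

**Lower bound.** Let $r$ be the indicator of state 1. At every state, action 0 moves to a uniformly random state. Action 1 does the same, except that it shifts probability $\varepsilon<1/n$ from state 1 to state 2. Let $\pi_0$ always play action 0. Then
$$\alpha^{\pi_0}(x,1)=-\gamma\varepsilon,\qquad d_{\pi_0}(x)=\delta(x)+\frac{\gamma}{\theta n}\sum_{x'}\delta(x').$$

As $\varepsilon\to0$, the values and flows of all policies converge uniformly to those of $\pi_0$. Since $V^{\pi_0}(1)-V^{\pi_0}(2)=1$, the MDP is tie-free for small $\varepsilon$. If $d_{\pi_0}>0$, then (1) shows that $\pi_0$ is the unique maximizer for all small $\varepsilon$. Fatou's lemma gives $p_n\ge\Pr[d_{\pi_0}>0]$.

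Fix $t\in[-1,1)$. We have $d_{\pi_0}>0$ whenever every $\delta(x)>t$ and $\sum_x(\gamma\delta(x)+\theta t)\ge0$. For bounded i.i.d. variables $X_i$, Chernoff's theorem (1952) states that
$$\Pr\Big[\sum_{i\le n}X_i\ge0\Big]^{1/n}\to\inf_{\lambda>0}\mathbb Ee^{\lambda X_1}.$$
Apply it conditionally on all $\delta(x)>t$, an event of probability $((1-t)/2)^n$. This gives
$$\liminf_{n\to\infty}p_n^{1/n}\ge\inf_{\lambda>0}F(\lambda,t).$$

Sion's theorem (1958) allows the infimum and supremum to be exchanged for a continuous function that is convex in one variable and quasi-concave in the other, when the latter ranges over a compact interval. Hence the supremum of the right side over $t$ is $\rho(\gamma)$.

**Size of $\rho$.** By (9), there is an absolute constant $\lambda_0>0$ such that $\partial_tF<0$ on $[-1,1]$ whenever $\lambda\le\lambda_0$. For these $\lambda$, the maximum over $t$ is
$$F(\lambda,-1)=e^{-\theta\lambda}\frac{\sinh\gamma\lambda}{\gamma\lambda}=\exp\Big(-\theta\lambda+\frac{\gamma^2\lambda^2}6+O(\lambda^4)\Big).$$
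This is less than one for small $\lambda>0$, so $\rho<1$.

As $\theta\to0$, the minimizer of the convex function $F(\cdot,-1)$ is asymptotic to $3\theta$, and so eventually lies below $\lambda_0$. Then
$$\rho=\min_{\lambda>0}F(\lambda,-1)=\exp\big(-(\tfrac32+o(1))\theta^2\big).\qquad∎$$
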